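# Total positivity and the price of ambiguity: A dimension-free guarantee and its limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The performance guarantee of Saghafian (2018) for Ambiguous Partially Observable Markov Decision Processes (APOMDPs) deteriorates with the numbers of states and observations. This paper studies how far that dependence can be removed in finite monotone problems, where all kernels are totally positive of order 2 and rewards lie in $[0,1]$ and are nondecreasing in the state. Ambiguity is measured by the largest Kolmogorov distance $\delta$ between corresponding rows of the candidate kernels. The horizon is infinite, the discount factor is $\beta$, and $H=1/(1-\beta)$.

We show that the normalized reward loss is at most $\varepsilon$ once $\delta\le\exp(-C\sqrt H\log^4(2H/\varepsilon))$, whatever the numbers of states, observations, actions and models. Conversely, for $H\ge10^4$ we construct two monotone models within distance $2^{-\sqrt H/100}$ such that every policy that is not told the model loses at least $1/36$ in one of them. For a fixed small loss, the required accuracy is therefore $\exp(-H^{1/2+o(1)})$ at every pessimism level. In monotone job matching and binary-action machine replacement problems, inverse polynomial accuracy suffices.

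*JEL classification:* C61; D81; D83

*Keywords:* POMDP; Model ambiguity; Total positivity; Kolmogorov distance; Performance guarantee

## 1. Introduction

In many dynamic decisions the hidden state is a level, such as the quality of a match or the condition of a machine. A decision maker (DM) who describes this level on a fine scale needs many states. Estimating a transition law in total variation then requires more data as the scale is refined. Estimating its distribution function does not (Dvoretzky et al., 1956). It is thus natural to ask whether accurate distribution functions are enough for good decisions.

Saghafian (2018) introduces APOMDPs, in which the DM faces a hidden state and a set of candidate models. His Theorem 1 shows that the value function is monotone when the kernels are totally positive of order 2 ($TP_2$) and rewards increase with the state. His Theorem 2 bounds the reward lost to ambiguity, with a factor $kn$, where $n$ and $k$ count the states and observations. We ask how much the assumptions of the first result can improve the second.

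Let $H=1/(1-\beta)$, and let $\delta$ be the largest discrepancy between the cumulative probabilities of two candidate models. We first show that in monotone problems the factor $kn$ can be removed entirely. A small loss is guaranteed once $\log(1/\delta)$ is of order $\sqrt H$, up to logarithmic factors. The guarantee rests on a structural result for ordinary monotone POMDPs: the value function is nearly a maximum of linear functions whose variation across states is bounded independently of $n$.

We then show that the exponent $1/2$ cannot be lowered. In our example, a DM can exploit the $D$-th binary digit of the hidden state within $O(D^2)$ periods. Two models that differ only in that digit call for different initial actions. As a result, accuracy of order $1/n$ remains necessary until $n$ is exponential in $\sqrt H$. When the state is observed, accuracy of order $1/H$ suffices.

Section 2 reviews related work, and Section 3 sets up the framework. Section 4 gives the structural result. Section 5 presents the guarantee and the example. Section 6 treats two applications, and Section 7 concludes. Proofs are in Appendix A.

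## 2. Literature review

Monotonicity of POMDP value functions under $TP_2$ assumptions goes back to Lovejoy (1987) and Rieder (1991); Krishnamurthy (2015) surveys the area. Other frameworks for POMDPs with imprecise parameters include Itoh and Nakamura (2007) and Osogami (2015).

For observed states, sensitivity in total variation is described by the simulation lemma (Kearns and Singh, 2002), whose tight form is due to Lobel and Parr (2024). Müller (1997) shows that structural properties of the value function allow weaker metrics. For monotone problems his approach gives a normalized value error of order $\delta H$. We follow his principle of matching the metric to the structure. His argument does not carry over directly, because under partial observation the payoff of an optimal policy need not be monotone in the hidden state.

With hidden states, optimal values can be discontinuous under weak convergence of observation kernels (Yüksel and Linder, 2012) or priors (Kara and Yüksel, 2019). The closest quantitative work we know is Demirci et al. (2025). Their bounds require observation kernels that are close in total variation. Transition kernels may be close in Wasserstein distance if the observation kernel is Lipschitz in total variation. They show by example that these requirements cannot be dropped in general. Our guarantee replaces both by order assumptions. We are not aware of an earlier bound of this kind, or of the threshold $\exp(-H^{1/2+o(1)})$.

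Three classical ideas enter the proofs. Quantile coupling of ordered experiments is used as in Lehmann (1988). The policy that tracks a target payoff vector follows Blackwell (1956). The example exploits the fact that depth-first exploration of a critical branching process reaches depth of order $\sqrt t$ in $t$ steps (see Aldous, 1993).

## 3. The monotone APOMDP framework

The states are $1,\dots,n$ and the observations are $1,\dots,k$. The set of actions and the set $\mathscr M$ of models are finite. Action $a$ earns $g^a(i)$ in state $i$. Under model $m$, the state then moves according to the stochastic matrix $P^a_m$, and the new state emits an observation according to $R^a_m$. Rewards are not observed.

We multiply all discounted rewards by $1-\beta$. For a function $f$ of the belief $\pi$, put
$$q_m f(\pi,a)=(1-\beta)\,\pi g^a+\beta\sum_o \Pr\{o\mid\pi,a,m\}\,f(\pi^{a,o,m}),$$
where $\pi^{a,o,m}$ is the Bayesian posterior. The value of model $m$ solves $v^m=\max_a q_mv^m$. For a pessimism level $\alpha\in[0,1]$, the APOMDP value solves $v_\alpha=\max_a q^\alpha v_\alpha$, where
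$$q^\alpha f=\alpha\min_m q_mf+(1-\alpha)\max_m q_mf.$$
An *$\alpha$-Hurwicz policy* maps each belief to a maximizing action.

The *loss* of a policy in model $m$ is $v^m(\pi)$ minus the policy's reward in that model. To evaluate an $\alpha$-Hurwicz policy in model $m$, we update its beliefs with $m$. Since a DM may be unable to do this, we also consider *model-blind* policies. These are randomized rules based only on $\mathscr M$, the initial belief, and past actions and observations.

For nonnegative vectors, write $\mu\preceq\nu$ if $\mu_i\nu_j\ge\mu_j\nu_i$ whenever $i<j$. This relation is preserved by mixing either argument. For probability vectors it implies first-order stochastic dominance. A nonnegative matrix is $TP_2$ if its $2\times2$ minors are nonnegative.

**Definition 1** *(Monotone APOMDP).* An APOMDP is monotone if all $P^a_m$ and $R^a_m$ are $TP_2$ and every $g^a$ is nondecreasing with values in $[0,1]$. A monotone POMDP is the case of a single model.

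We use two known facts about monotone POMDPs. They hold for the infinite horizon and for finite horizons with zero terminal reward.

- The value function is the maximum of $\pi\psi$ over the payoff vectors $\psi\in[0,1]^n$ of policies (see Smallwood and Sondik, 1973). It is therefore convex and $1$-Lipschitz in $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.
- The value function is $\preceq$-nondecreasing (Lovejoy, 1987; Saghafian, 2018, Theorem 1).

**Definition 2** *(Cumulative tightness).* An APOMDP is cumulatively $\delta$-tight if, for all $m,m',a,i,x$,
$$\Big|\sum_{j\le x}(P^a_m-P^a_{m'})_{ij}\Big|\le\delta,\qquad \Big|\sum_{o\le x}(R^a_m-R^a_{m'})_{io}\Big|\le\delta .$$

Such an APOMDP is $4\delta$-tight in the entrywise sense of Saghafian (2018). His guarantee then gives a normalized loss of order $kn\delta H^2$.

**Remark 1** *(Role of total positivity).* Stochastically increasing rows do not prevent close kernels from carrying very different information. Take two states and even $k$. In one model, state 1 emits a uniform odd observation and state 2 a uniform even one. In another, both emit a uniform observation. The models are within distance $1/k$, yet the first reveals the state and the second reveals nothing.

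## 4. Structural results

### 4.1. Ordered information

We begin with three elementary properties. The first is standard (see Karlin and Rinott, 1980).

**Lemma 1** *(Monotone filters). Fix a sequence of strictly positive $TP_2$ transition and observation kernels. Let $\mu(\nu,\mathbf b)$ be the belief reached from $\nu$ after observations $\mathbf b$, and let $L_{\mathbf b}(i)$ be the probability of $\mathbf b$ from initial state $i$. If $\nu\preceq\nu'$ and $\mathbf b\le\mathbf b'$ coordinatewise, then $\mu(\nu,\mathbf b)\preceq\mu(\nu',\mathbf b')$ and $L_{\mathbf b}\preceq L_{\mathbf b'}$.*

The second removes the dependence on the number of observations.

**Lemma 2** *(Coarse observations). Let $\nu$ be a belief, $R$ a $TP_2$ observation kernel, and $K$ a positive integer. There is a $TP_2$ stochastic $k\times K$ matrix $Q$ such that $\nu RQ$ is uniform and the following holds. For every $\preceq$-nondecreasing $f$ with values in $[0,1]$, replacing $R$ by $RQ$ lowers the expectation of $f$ at the posterior by at most $1/K$.*

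The third says that ordered deviations from a law cannot cancel.

**Lemma 3** *(No cancellation). Let $r^0$ be a strictly positive probability vector. Let $(r^x)$ be probability vectors that are all $\succeq r^0$ or all $\preceq r^0$. For every probability measure $\chi$,*
$$\int d_{TV}(r^x,r^0)\,d\chi(x)\le2\,d_{TV}\Big(\int r^x\,d\chi(x),\,r^0\Big).$$

### 4.2. Supporting vectors of bounded variation

Let $\operatorname{var}(\psi)=\sum_i|\psi(i+1)-\psi(i)|$. If the distribution functions of $\mu$ and $\nu$ differ by at most $\delta$, summation by parts gives
$$|\mu\psi-\nu\psi|\le\delta\operatorname{var}(\psi).\tag{1}$$

**Definition 3** *(Regular value function).* A vector $\psi\in[0,1]^n$ is a *minorant* of $v$ if $\mu\psi\le v(\mu)$ for all beliefs $\mu$. The function $v$ is *$(\Gamma,\varepsilon)$-regular* if for every belief $\pi$ it has a minorant $\psi$ with $\operatorname{var}(\psi)\le\Gamma$ and $\pi\psi\ge v(\pi)-\varepsilon$.

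**Theorem 1** *(Dimension-free regularity). There is an absolute constant $C_0$ such that, for every $\varepsilon\in(0,1)$, the value function of every monotone POMDP is $(\Gamma,\varepsilon)$-regular with*
$$\Gamma=\exp\big(C_0\sqrt H\,\log^4(2H/\varepsilon)\big).$$

The proof divides time into rounds. A round ends when the DM has nearly learned on which side of its posterior median the initial state lies. After polylogarithmically many rounds, further information about the initial state is almost worthless. Within these rounds, total positivity limits the information acquired to about $\sqrt H$ bits.

## 5. The performance guarantee and its limit

### 5.1. A dimension-free guarantee

**Proposition 1** *(From regularity to reward loss). Consider a cumulatively $\delta$-tight monotone APOMDP in which every $v^m$ is $(\Gamma,\varepsilon)$-regular. For a positive integer $K$, let*
$$\omega=\varepsilon+1/K+K(\Gamma+4)\delta .$$
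*From any initial belief:*

*(i) Every $\alpha$-Hurwicz policy loses at most $2H^2\omega$ in every model.*

*(ii) Some model-blind policy loses at most $3H\omega$ in every model.*

Combining this with Theorem 1 gives the guarantee.

**Theorem 2** *(Dimension-free guarantee). There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and let a monotone APOMDP be cumulatively $\delta$-tight with*
$$\delta\le\exp\big(-C\sqrt H\,\log^4(2H/\varepsilon)\big).$$
*Then, from any initial belief and for every $\alpha\in[0,1]$, every $\alpha$-Hurwicz policy loses at most $\varepsilon$ in every model. Some model-blind policy does so as well.*

### 5.2. How far the guarantee can be improved

**Example 1** *(An asset of hidden quality).* Fix an integer $D\ge1$, and put $N=50D$ and $h=2^{-(D+1)}$. The states are the multiples $x$ of $h$ in $[0,2N)$, together with a failed state $\dagger$ below all others. The failed state is absorbing and earns nothing. There are two observations, low and high. The initial state is $x=N$. The actions are as follows, with $y$ an integer in $[0,2N)$.

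- **Operate$(y)$** earns $y/(2N)$ if $x\ge y$, and zero otherwise. The state is unchanged and the observation is low. No other action earns a reward.
- **Probe$(y)$**, for $y\ge1$, sends states $x<y$ to $\dagger$ and fixes states $x\ge y+1$. It *stretches* $[y,y+1)$ onto $[y-1,y+1)$ by sending $x$ to $2x-y-1$ or $2x-y-1+h$ with equal probability. The observation is low if the new state is below $y+1$, and is a fair coin otherwise.
- **Inspect$(y)$** sends states $x<y+\frac12$ to $\dagger$ and fixes the others. The observation is low exactly when the new state is below $y+1$.
- **Redraw** sends states $x<N$ to $\dagger$. From $x\ge N$, the new state is $\dagger$ with probability $1/4$ and otherwise has law $\nu_m$. The observation is low.

There are two models. The law $\nu_1$ is uniform on the odd multiples of $h$ in $[N,2N)$. The law $\nu_2$ is uniform on all multiples of $h$ in $[N,2N)$.

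**Theorem 3** *(Lower bound). Example 1 is a monotone APOMDP with $n=200D\,2^D+1$ states, $300D$ actions and two observations. It is cumulatively $\delta$-tight with $\delta\le\min\{2^{-(D+1)},2/n\}$. If $H\ge10^4D^2$, then every model-blind policy, and every $\alpha$-Hurwicz policy for every $\alpha$, loses at least $1/36$ in one of the two models.*

In model 1, an asset that has been stretched $D$ times survives inspection. The DM can therefore find its quality safely, and a redraw pays. In model 2, probing gives no such protection, and a redraw does not pay.

Let $\delta^*(H,\varepsilon,\alpha)$ be the supremum of those $\delta$ for which $\alpha$-Hurwicz policies lose at most $\varepsilon$ in all cumulatively $\delta$-tight monotone APOMDPs with the given $H$. Theorem 2, and Theorem 3 with $D=\lfloor\sqrt H/100\rfloor$, give the following.

**Corollary 1** *(Critical tightness). For $H\ge10^4$, $0<\varepsilon<1/36$ and $\alpha\in[0,1]$,*
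$$\frac{\log2}{100}\sqrt H\ \le\ \log\frac1{\delta^*(H,\varepsilon,\alpha)}\ \le\ C\sqrt H\,\log^4\frac{2H}{\varepsilon}.$$
*The same bounds hold for the tightness required by the best model-blind policy.*

## 6. Applications: job matching and machine replacement

Example 1 offers the DM many ways to act on the state and learn about it. The two applications in Saghafian (2018) offer only a choice between continuing and starting over, and they are much less sensitive.

Call a monotone APOMDP a *renewal problem* if it has two actions, each $P^1_m$ has identical rows, and $g^2-g^1$ is nondecreasing. With rewards in $[0,1]$, this covers his job matching model, with switching as action 1. It also covers his binary action monotone machine replacement problems. There the observation after a replacement does not affect the updated belief and may be discarded.

**Proposition 2** *(Renewal problems). In a renewal problem, every $v^m$ is $(4,0)$-regular. If the problem is cumulatively $\delta$-tight with $0<\delta\le1$, then every $\alpha$-Hurwicz policy, and some model-blind policy, loses at most $51H^2\sqrt\delta$ in every model.*

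## 7. Concluding remarks

In monotone problems, the price of ambiguity can be bounded without reference to the numbers of states and observations. The worst-case accuracy needed for a fixed small loss is $\exp(-H^{1/2+o(1)})$. Neither the choice of pessimism level nor the choice of a model-blind policy changes this exponent.

Two questions remain open. The bounds in Corollary 1 differ by a factor $\log^4(2H/\varepsilon)$. Also, Example 1 uses on the order of $\sqrt H$ actions, and we have not determined the threshold for a fixed number of actions.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Multiplication by a $TP_2$ matrix, on either side, preserves $\preceq$ by the Cauchy–Binet formula. If $u\preceq u'$ and $r\preceq r'$, the entrywise products satisfy $u\circ r\preceq u'\circ r'$. The columns of a $TP_2$ matrix are $\preceq$-increasing. The unnormalized belief is built from $\nu$ by these two operations. The vector $L_{\mathbf b}$ is built by them from the all-ones vector, working backward in time. ∎

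**Proof of Lemma 2.** Let $F$ be the distribution function of $\nu R$. Given observation $o$, draw $W$ uniformly from $[F(o-1),F(o)]$ and report $\max\{1,\lceil KW\rceil\}$. This defines $Q$. The support of each row ends no later than that of the next row begins, so $Q$ is $TP_2$. Unconditionally $W$ is uniform, and hence so is the report.

Let $\nu_w$ be the posterior after the observation corresponding to $W=w$. It is $\preceq$-nondecreasing in $w$. The posterior after report $b$ is the average of $\nu_w$ over the $b$-th interval of length $1/K$, so it dominates every $\nu_w$ in the preceding interval. The expectation of $f$ after coarsening is therefore at least
$$\int_0^{1-1/K}f(\nu_w)\,dw\ge\int_0^1f(\nu_w)\,dw-1/K.\qquad∎$$

**Proof of Lemma 3.** By symmetry, assume $r^x\succeq r^0$. Let $b(\cdot)$ be the quantile function of $r^0$, and set
$$\varphi_r(u)=\int_0^u\Big(1-\frac{r(b(w))}{r^0(b(w))}\Big)dw .$$
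For $r\succeq r^0$, this function is concave, vanishes at $0$ and $1$, and has maximum $d_{TV}(r,r^0)$. Hence $\varphi_r(1/2)\le d_{TV}(r,r^0)\le2\varphi_r(1/2)$. The claim follows because $\varphi_r(1/2)$ is affine in $r$. ∎

### A.2. Proof of Theorem 1

**Step 1: Reductions.** We may assume that all kernels are strictly positive. To see this, multiply each kernel on the right by the stochastic matrix with rows proportional to $e^{-s(i-j)^2}$. The products are positive and $TP_2$. As $s\to\infty$ the value functions converge uniformly, and regularity passes to the limit by compactness of $[0,1]^n$.

For an integer $J\ge2$ to be chosen, set
$$\eta=e^{-J},\quad T=\lceil HJ\rceil,\quad K=\lceil T/\eta\rceil,\quad L=52J^3,\quad \bar e=2JL .$$
Let $w_t(\mu)$ be the optimal expectation of $(1-\beta)\sum_{s=t}^{T-1}\beta^sg^{a_s}(S_s)$ when the state $S_t$ has law $\mu$. Then $w_T=0$ and $w_0\le v\le w_0+\eta$. Each $w_t$ has the two properties recalled in Section 3.

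**Step 2: An auxiliary process.** Fix $\pi$. Write $S_0=\iota(X)$, where $X$ is uniform on $I_0=(0,1]$ and $\iota$ is the quantile function of $\pi$.

At time $t$, the DM takes an action $a_t$ that is optimal for $w_t$ at the current belief. Put $g_t=(1-\beta)\beta^tg^{a_t}$. The DM sees only the coarsened observation $B_{t+1}\in\{1,\dots,K\}$ given by Lemma 2, applied to the predicted law of the next state. Thus $B_{t+1}$ is uniform given the DM's information. The DM also hears occasional announcements about $X$, described below.

Given the actions, kernels and signals so far, let $\mu_t^i$ be the belief computed from initial state $i$. Let $r_t^i$ be the law of the next signal under that belief, and put
$$\ell_t(i)=\prod_{s<t}K\,r_s^i(B_{s+1}).$$
We write $x$ for $\iota(x)$ in these symbols. By Lemma 1, $\mu_t^x$ and $r_t^x$ are $\preceq$-nondecreasing in $x$. For an interval $I$, let $\rho_t^I$ be the probability measure on $I$ with density proportional to $\ell_t$, and let $\mu_t^I=\int\mu_t^x\,d\rho_t^I(x)$.

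There are $\bar e$ rounds. Round $e$ starts at time $\tau_{e-1}$, where $\tau_0=0$, with the DM knowing that $X\in I_{e-1}$. Split $I_{e-1}$ at the current posterior median into a lower half $I^-$ and an upper half $I^+$. Let $p_t=\rho_t^{I_{e-1}}(I^-)$. The round ends at the first time $\tau_e\ge\tau_{e-1}$ at which $p_t(1-p_t)\le\eta$ or $t=T$. The half $I_e$ containing $X$ is then announced. Rounds that start at $T$ have length zero.

Let $\mathcal G_e$ be the DM's information after this announcement, and let $u_e$ be the right endpoint of $I_e$. Put $s_e=1$ if $I_e=I^-$, and $s_e=-1$ otherwise. Given $\mathcal G_{e-1}$, the sign $s_e$ is fair. Define the $\mathcal G_e$-measurable variables
$$G_e=\sum_{f\le e}\ \sum_{\tau_{f-1}\le t<\tau_f}\mu_t^{I_f}g_t,\qquad M_e=G_e+w_{\tau_e}(\mu_{\tau_e}^{I_e}),\qquad \bar M_e=G_e+w_{\tau_e}(\mu_{\tau_e}^{u_e}).$$
The *upside* is $U_e=\bar M_e-M_e\in[0,1]$.

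Actions are optimal, each coarsening costs at most $1/K$, and announcements do not lower the expected value, by convexity. Therefore
$$\mathbb E[M_{e'}\mid\mathcal G_e]\ge M_e-\eta\qquad(e'\ge e).\tag{A.1}$$
We also have
$$\mathbb E[\bar M_e\mid\mathcal G_{e-1},s_e]\le\bar M_{e-1}.\tag{A.2}$$
To prove (A.2), write $u=u_{e-1}$. Given $s_e$ and the history, the state has law $\mu_t^{I_e}\preceq\mu_t^u$. So the expected reward is at most $\mu_t^ug_t$, and the next signal is stochastically below $r_t^u$. Moreover, $w_{t+1}(\mu_{t+1}^u)$ is nondecreasing in that signal. Replacing its law by $r_t^u$ and using the optimality of $w_t$ gives
$$\mu_t^{I_e}g_t+\mathbb E\,w_{t+1}(\mu_{t+1}^u)\le w_t(\mu_t^u),$$
where the expectation is conditional on $s_e$ and the history. Sum over the round and use $u_e\le u$.

**Step 3: The upside decays.**

**Lemma 4.** $\mathbb E\,U_{\bar e}\le(L+6)\eta$.

*Proof.* We show that
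$$\mathbb E[U_{e+L}\mid\mathcal G_e]\le\tfrac12U_e+\tfrac12(L+5)\eta .\tag{A.3}$$
Applying this $2J$ times gives $\mathbb E\,U_{\bar e}\le4^{-J}+(L+5)\eta$, as required.

Condition on $\mathcal G_e$ and renumber the rounds so that $e=0$. Put $\lambda=1/(26J^2)$. Define $Z_0=1$ and $Z_e=Z_{e-1}(1+\lambda_es_e)$, where $\lambda_e=\lambda$ if $Z_{e-1}\le3/2$ and $\lambda_e=0$ otherwise. This is a martingale in $[0,2]$, and $Z_e$ is determined by $\mathcal G_{e-1}$ and $s_e$. By (A.2),
$$\mathbb E[(2-Z_L)\bar M_L]\le\bar M_0 .\tag{A.4}$$
We claim that
$$\mathbb E[Z_L\bar M_L]\le M_0+(L+3)\eta .\tag{A.5}$$
Adding (A.4) and (A.5), and subtracting twice (A.1), gives (A.3).

*A coupling.* The law $\hat{\mathbb P}$ with density $Z_L$ on $\mathcal G_L$ can be generated as follows. At the start of round $e$, choose $\hat I=I^-$ with probability $\lambda_e$, and $\hat I=I_{e-1}$ otherwise. Run the round conditionally on $X\in\hat I$, leaving the rules for actions, coarsening and stopping unchanged. The density of the round is then $(1-\lambda_e)+2\lambda_e\mathbf 1\{s_e=1\}=1+\lambda_es_e$.

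We generate alongside it a second signal sequence $\tilde B$, equal to $B$ up to time $\tau_0$. A tilde marks objects computed from $\tilde B$ with the actions and kernels of the first sequence. Let $\tilde I_e$ have the left endpoint of $I_e$ and the right endpoint $u_0$.

In round $e$, draw $B_{t+1}$ from the predictive law of $\mu_t^{\hat I}$, and $\tilde B_{t+1}$ from that of $\tilde\mu_t^{\tilde I_{e-1}}$. Do so by applying the two quantile functions to one fresh uniform variable. Lemma 1 and induction give
$$\mu_t^{\hat I}\preceq\tilde\mu_t^{\tilde I_{e-1}},\qquad B_{t+1}\le\tilde B_{t+1},\qquad \tilde\ell_t/\ell_t\text{ is nondecreasing}.\tag{A.6}$$

*The value of the second belief.* The time-$t$ term of $G_e$ has conditional mean $\mu_t^{\hat I}g_t\le\tilde\mu_t^{\tilde I_{e-1}}g_t$. Within a round, the second belief is a Bayesian filter driven by its own predictive law. Its accumulated reward plus its value $w_t$ is thus a supermartingale.

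At the end of a round, $\tilde I$ changes only if $I^+$ is announced, which has conditional probability at most $1-p_t$. The change removes the mass of $I^-$ from $\tilde\rho_t$, and by (A.6) that mass is at most $p_t$. The expected increase in value is therefore at most $p_t(1-p_t)\le\eta$ if $t<T$, and zero if $t=T$. Consequently,
$$\hat{\mathbb E}\big[G_L+w_{\tau_L}(\tilde\mu_{\tau_L}^{\tilde I_L})\big]\le M_0+L\eta .\tag{A.7}$$

*The two beliefs separate.* Let $\gamma_e=\tilde\rho_{\tau_e}^{\tilde I_e}(I_e)$, so $\gamma_0=1$. Within a round, the $\tilde\rho_t$-mass of a fixed set is a martingale.

If $\hat I=I_{e-1}$, the conditional mean of $\gamma_e$ is at most $\gamma_{e-1}$, since either announcement can only lower the mass in question. If $\hat I=I^-$, that mean equals the $\tilde\rho$-mass of $I^-$ at the start of the round. By (A.6) and the choice of the median, this is at most $\gamma_{e-1}/2$. Hence
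$$\hat{\mathbb E}\big[\gamma_L\mathbf 1\{Z_L\le3/2\}\big]\le(1-\lambda/2)^L\le\eta .$$
If $Z_L>3/2$, some partial sum of the signs exceeds $\log(3/2)/\lambda$. Since $\lambda^2L=1/(13J)$, Hoeffding's maximal inequality gives
$$\hat{\mathbb P}(Z_L>3/2)\le2\,\mathbb P(Z_L>3/2)\le2\exp\Big(-\frac{\log^2(3/2)}{2\lambda^2L}\Big)\le2\eta .$$
Thus $\hat{\mathbb E}\gamma_L\le3\eta$.

The final second belief is within total variation $\gamma_L$ of a mixture of beliefs $\tilde\mu_{\tau_L}^x$ with $x\ge u_L$. By Lemma 1 this mixture dominates $\mu_{\tau_L}^{u_L}$. So the value of the second belief is at least $w_{\tau_L}(\mu_{\tau_L}^{u_L})-\gamma_L$. Together with (A.7), this proves (A.5). ∎

**Step 4: Little information is acquired.** Put $\tau=\tau_{\bar e}$, and define $\Lambda$ by
$$\log\Lambda=68(1+\log K)\sqrt{J\bar eT}.$$

**Lemma 5.** $\mathbb P\big(\max_{t\le\tau}\ell_t(X)>\Lambda\big)\le(3\bar e+T)\eta$.

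*Proof.* Let $\kappa=\sqrt{J\bar e/T}$. If $\kappa>1/4$, then $\ell_t\le K^T\le\Lambda$. Assume $\kappa\le1/4$, and put $\theta=\kappa/(2+2\log K)$. For $1\le y\le K$ we have $y^\theta-1\le2\theta\log y$ and $y\log y\le(y-1)(1+\log K)$. Hence
$$y^{1+\theta}\le y+\kappa(y-1)^+\qquad(0\le y\le K).\tag{A.8}$$

Fix a round $e$ that starts at a time $\sigma<T$, and write $\rho_t=\rho_t^{I_{e-1}}$. Signals are uniform, so $d\rho_t=(\ell_t/\ell_\sigma)\,d\rho_\sigma$. Define
$$\Phi_t^\pm=\int_{I^\pm}(\ell_t/\ell_\sigma)^\theta\,d\rho_t .$$
Let $r_t^\pm$ be the law of the next signal given $X\in I^\pm$, and let $d_t=d_{TV}(r_t^+,r_t^-)$. Write $\mathbb E_t$ for expectation given the DM's information. We claim that, for $\sigma\le t<\tau_e$,
$$\mathbb E_t\sqrt{\Phi_{t+1}^\pm}\le\sqrt{\Phi_t^\pm}\,\exp(11\kappa^2+d_t^2).\tag{A.9}$$

We treat the upper half; the lower half is symmetric. Let $\chi$ be the probability measure on $I^+$ proportional to $(\ell_t/\ell_\sigma)^\theta d\rho_t$. Let $\upsilon$ be the uniform law on signals. Put
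$$\bar r=\int r_t^x\,d\chi,\qquad \Delta=\int d_{TV}(r_t^x,\upsilon)\,d\chi .$$
By (A.8),
$$\frac{\Phi_{t+1}^+}{\Phi_t^+}\le z:=K\bar r(B_{t+1})+\kappa\int\big(Kr_t^x(B_{t+1})-1\big)^+d\chi,\qquad \mathbb E_tz=1+\kappa\Delta .$$
Set $\zeta=\mathbb E_t(1-z)^+$. Then $d_{TV}(\bar r,\upsilon)\le\zeta+\kappa\Delta$.

Since $\upsilon$ is a mixture of $r_t^+$ and $r_t^-$, we have $d_{TV}(r_t^-,\upsilon)\le d_t$. Lemma 3 with $r^0=r_t^-$ yields
$$\Delta\le2\,d_{TV}(\bar r,r_t^-)+d_t\le2\zeta+2\kappa\Delta+3d_t ,$$
so $\Delta\le4\zeta+6d_t$. The inequality $\sqrt z\le\frac12(1+z)-\frac18((1-z)^+)^2$ and Jensen's inequality now give
$$\mathbb E_t\sqrt z\le1+2\kappa\zeta+3\kappa d_t-\zeta^2/8\le1+8\kappa^2+3\kappa d_t\le1+11\kappa^2+d_t^2 .$$
This proves (A.9).

Next, Bayes' rule gives
$$\mathbb E_t\sqrt{p_{t+1}(1-p_{t+1})}=\sqrt{p_t(1-p_t)}\sum_b\sqrt{r_t^+(b)\,r_t^-(b)}\le\sqrt{p_t(1-p_t)}\;e^{-d_t^2/2}.$$
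Let $A_t=\sum_{\sigma\le s<t}d_s^2$. During the round, the three processes
$$\sqrt{p_t(1-p_t)}\,e^{A_t/2},\qquad \sqrt{\Phi_t^\pm}\,e^{-11\kappa^2(t-\sigma)-A_t}$$
are nonnegative supermartingales starting below $1$. By the maximal inequality, all three stay below $1/\eta$ except with probability $3\eta$.

At $t=\tau_e-1$ we have $p_t(1-p_t)>\eta$. The first bound thus gives $A_{\tau_e}\le3J+1\le4J$. The other two then give, throughout the round,
$$\Phi_t^++\Phi_t^-\le2\exp\big(10J+22\kappa^2(t-\sigma)\big).$$

The left side is the conditional mean of $(\ell_t(X)/\ell_\sigma(X))^\theta$ just after $B_t$ is seen. By Markov's inequality, this variable exceeds $1/\eta$ times its conditional mean with probability at most $\eta$. There are at most $T$ times and $\bar e$ rounds. Hence, except with probability $(3\bar e+T)\eta$,
$$\theta\log\frac{\ell_t(X)}{\ell_\sigma(X)}\le12J+22\kappa^2(t-\sigma)$$
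at every time of every round. Summing over rounds gives $\log\ell_t(X)\le(12J\bar e+22\kappa^2T)/\theta=\log\Lambda$. ∎

**Step 5: The minorant.** Let $x^*$ be the $\sqrt\eta$-quantile of $\rho_\tau^{I_{\bar e}}$. Define
$$c(i)=\sum_{t<\tau}\mu_t^ig_t+w_\tau(\mu_\tau^{x^*})\,\mathbf 1\{i\ge\iota(x^*)\}.$$
This function is nondecreasing in $i$ and takes values in $[0,1]$. By convexity and monotonicity,
$$w_\tau(\mu_\tau^{I_{\bar e}})\le\sqrt\eta\,w_\tau(\mu_\tau^{x^*})+(1-\sqrt\eta)\,w_\tau(\mu_\tau^{u_{\bar e}}).$$
It follows that $w_\tau(\mu_\tau^{x^*})\ge w_\tau(\mu_\tau^{I_{\bar e}})-U_{\bar e}/\sqrt\eta$. The sum in $c(S_0)$ has the same mean as $G_{\bar e}$. By (A.1) and Lemma 4,
$$\mathbb E\,c(S_0)\ge w_0(\pi)-\eta-(L+7)\sqrt\eta .\tag{A.10}$$

Now remove the announcements, and let the DM proceed as if the more probable half had been announced. This changes what happens before time $T$ with probability at most $2\bar e\eta$. The objects $\tau$, $c$, $r_t^i$ and $\ell_t$ become functions of the signals alone.

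Let $\mathbb E^\circ$ denote expectation under independent uniform signals, and put $\psi^0(i)=\mathbb E^\circ[\ell_\tau(i)c(i)]$. This is the mean of $c(i)$ when the initial state is $i$.

The vector $\psi^0$ is a minorant of $v$. Indeed, a DM with any prior can follow these rules until $\tau$ and then act optimally. Conditional on $S_0\ge\iota(x^*)$, the belief at time $\tau$ dominates $\mu_\tau^{x^*}$. Rewards are nonnegative, so the continuation value is at least $w_\tau(\mu_\tau^{x^*})$ times the posterior probability of that event.

Finally, truncate the likelihoods:
$$\bar\ell_0=1,\qquad \bar\ell_{t+1}(i)=\min\{\Lambda,\ \bar\ell_t(i)Kr_t^i(B_{t+1})\},\qquad \psi(i)=\mathbb E^\circ[\bar\ell_\tau(i)c(i)].$$
Since $0\le\psi\le\psi^0$, the vector $\psi$ is a minorant. Also $\bar\ell_\tau(i)=\ell_\tau(i)$ unless $\max_{t\le\tau}\ell_t(i)>\Lambda$. By (A.10) and Lemma 5,
$$v(\pi)-\pi\psi\le(L+7)\sqrt\eta+(5\bar e+T+2)\eta=O(HJ^4e^{-J/2}).\tag{A.11}$$

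For each $b$, the map $i\mapsto r_t^i(b)$ is a difference of two monotone functions with values in $[0,1]$. Its variation is therefore at most $2$. Moreover,
$$|\bar\ell_{t+1}(i+1)-\bar\ell_{t+1}(i)|\le|\bar\ell_t(i+1)-\bar\ell_t(i)|\,Kr_t^i(B_{t+1})+\Lambda K\,|r_t^{i+1}(B_{t+1})-r_t^i(B_{t+1})| .$$
Sum over $i$ and average over the uniform signal. The expected variation grows by at most $2\Lambda K$ per period, so
$$\operatorname{var}(\psi)\le\mathbb E^\circ\big[\operatorname{var}(\bar\ell_\tau)+\Lambda\operatorname{var}(c)\big]\le(2KT+1)\Lambda .$$
Choose $J=O(\log(2H/\varepsilon))$ so that (A.11) is at most $\varepsilon$. Then $\log K=O(J)$ and $\sqrt{J\bar eT}=O(\sqrt H J^3)$. Hence $\log\big((2KT+1)\Lambda\big)=O(\sqrt HJ^4)$. ∎

### A.3. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Fix $m$. Let $\Psi$ be the compact set of minorants of $v^m$ with variation at most $\Gamma$. A *plan* consists of an action $a$, a $TP_2$ stochastic $k\times K$ matrix $Q$, and vectors $\psi_1,\dots,\psi_K\in\Psi$. Its payoff vector in model $m'$ is
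$$\xi^{m'}(i)=(1-\beta)g^a(i)+\beta\sum_j(P^a_{m'})_{ij}\sum_b(R^a_{m'}Q)_{jb}\,\psi_b(j).$$
Each column of a $TP_2$ stochastic matrix has variation at most $2$. By (1), switching to another model's observation kernel changes $\xi^{m'}(i)$ by at most $2K\delta$. Switching the transition kernel changes it by at most $K(\Gamma+2)\delta$. Thus
$$\|\xi^{m'}-\xi^m\|_\infty\le K(\Gamma+4)\delta .\tag{A.12}$$

Every plan with action $a$ satisfies $\pi\xi^{m'}\le q_{m'}v^m(\pi,a)$. By Lemma 2 and regularity, some plan comes within $1/K+\varepsilon$ of this bound. With (A.12), we obtain
$$\|q_{m'}v^m-q_mv^m\|_\infty\le\omega\qquad\text{for all }m'.\tag{A.13}$$

(i) Let $\Delta=\|q^\alpha v_\alpha-q_mv^m\|_\infty$. By (A.13),
$$\Delta\le\omega+\beta\|v_\alpha-v^m\|_\infty\le\omega+\beta\Delta ,$$
so $\Delta\le H\omega$. Every $\alpha$-Hurwicz action $a$ therefore satisfies $q_mv^m(\pi,a)\ge v^m(\pi)-2H\omega$. The discounted sum of these shortfalls is at most $2H^2\omega$.

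(ii) The same contraction argument gives $\|v^{m'}-v^m\|_\infty\le H\omega$.

Let $\psi\in\Psi$. For every belief $\mu$, some plan has $\mu\xi^m\ge\mu\psi-1/K-\varepsilon$. By the minimax theorem, some finite lottery over plans has $\mathbb E\xi^m\ge\psi-1/K-\varepsilon$ in every coordinate. By (A.12), it has $\mathbb E\xi^{m'}\ge\psi-\omega$ for every $m'$.

Define a policy that maintains a target in $\Psi$. The first target satisfies $\pi\psi\ge v^m(\pi)-\varepsilon$. In each period the policy draws a plan from the lottery of its target and takes the plan's action. It then passes the observation through $Q$ to obtain $b$, and adopts $\psi_b$ as its next target.

This policy is model-blind. Iterating the coordinatewise inequality shows that it earns at least $\pi\psi-H\omega$ in every model. Its loss is at most $\varepsilon+2H\omega\le3H\omega$. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $\varepsilon'=\varepsilon/(9H^2)$, and take $K=\lceil1/\varepsilon'\rceil$. For a large enough absolute constant $C$, the assumption on $\delta$ gives $K(\Gamma+4)\delta\le\varepsilon'$. Proposition 1 then applies with $\omega\le\varepsilon/(3H^2)$. ∎

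### A.4. Proof of Theorem 3

**Step 1: Monotonicity and tightness.** For operate, probe and inspect, the support of each transition row ends no later than that of the next row begins. For redraw, the lower rows are point masses at $\dagger$ and the upper rows are identical. So all transition kernels are $TP_2$.

The probability of a high observation is nondecreasing in the state, so the observation kernels are $TP_2$. Rewards are nondecreasing. The models differ only under redraw, where the Kolmogorov distance is $3h/(4N)\le\min\{h,2/n\}$.

**Step 2: In model 1, the initial state has value at least $0.54$.** The DM first redraws. Condition on the event, of probability $3/4$, that the asset does not fail, and let $x_0$ be its new state.

Call $[z,z+1)$ cell $z$. The DM keeps a position $y$, initially $N$, and a label $d(z)$ for each cell $z\ge y$, initially $0$. The rules are as follows.

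- If $d(y)<D$, probe$(y)$. After a high observation, move to $y+1$. After a low one, give cells $y-1$ and $y$ the label $d(y)+1$ and move to $y-1$.
- If $d(y)=D$, inspect$(y)$. After a high observation, move to $y+1$. After a low one, operate$(y)$ forever.

By induction, three facts hold throughout. The state is at least $y$. The label of its cell is the number of times it has been stretched. Each labeled cell satisfies $z\ge N-d(z)$, so all prescribed actions exist.

The only delicate case is an inspection of the cell containing the state. A stretch shifts the binary digits of the fractional part one place to the left. Under $\nu_1$, digit $D+1$ equals $1$. After $D$ stretches the fractional part is thus at least $1/2$, and the asset survives.

Each stretch lowers the integer part by at most one. The final position is therefore at least $\lfloor x_0\rfloor-D$, whose mean is $(3N-1)/2-D$.

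Let $t(d)$ be the expected time to pass a cell with label $d$ that does not contain the state. Then $t(D)=1$ and $t(d)=1+\frac12\cdot2\,t(d+1)$, so $t(d)\le D+1$. The DM must pass at most $N-1$ original cells, and at most $D$ cells split off from the cell of the state. Another $D+1$ periods are spent on the cell of the state itself. Including the redraw, the expected time before operation is at most
$$1+(N+D)(D+1)\le103D^2 .$$
Since $\beta^t\ge1-t/H$, the reward is at least
$$\frac34\Big(\frac34-\frac{D+1/2}{100D}-\frac{103D^2}{H}\Big)\ge\frac34\,(0.75-0.015-0.0103)>0.54 .$$

**Step 3: In model 2, a redraw is worth at most $13/32$.** Let $W_t$ be $2N$ times the normalized $t$-period value, extended to nonnegative measures by homogeneity. Mass at $\dagger$ does not affect $W_t$. For an integer $0\le y\le2N$, let $\mathsf u_y$ put mass $h$ on each state in $[y,2N)$. Define
$$F(y)=\tfrac43N^2-\tfrac14y^2 .$$
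On $[0,2N]$ this function is positive, concave and decreasing. It satisfies
$$F(y)-y(2N-y)=\tfrac34\big(y-\tfrac43N\big)^2\ge0,\qquad F(y)-F(y+1)\ge\tfrac y2,\qquad F(N)=\tfrac{13}{12}N^2 .$$

We prove the following by induction on $t$, for all integers $0\le y\le 2N$.

(a) $W_t(\mathsf u_y)\le F(y)$.

(b) $W_t(\mu)\le y\|\mu\|_1$ whenever $\mu$ is supported on $[0,y+1)$.

Both hold for $t=0$. Assume them for $t$. By (a), a redraw yields at most $\frac34F(N)/N=\frac{13}{16}N$ per unit of mass at or above $N$, and nothing from other mass.

For (b), operating earns at most $y$ per unit of mass in these units, and only a redraw can raise the state. A redraw yields nothing if $y<N$, and less than $y$ per unit of mass otherwise. So (b) holds for $t+1$.

For (a), we check each action from $\mathsf u_y$.

- *Operate$(z)$.* Let $z'=\max\{y,z\}$. The immediate reward is $z(2N-z')\le F(z')\le F(y)$, and the measure is unchanged. The total is at most $(1-\beta)F(y)+\beta F(y)$.
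- *Probe$(z)$ or inspect$(z)$ with $z<y$.* No mass moves and nothing is learned. The total is at most $F(y)$.
- *Probe$(z)$ with $z\ge y$.* The measure after a low observation is $\frac12\mathsf u_{z-1}$, and after a high one it is $\frac12\mathsf u_{z+1}$. By concavity, the total is at most $F(z)\le F(y)$.
- *Inspect$(z)$ with $z\ge y$.* A low observation leaves mass $1/2$ in cell $z$, and a high one leaves $\mathsf u_{z+1}$. By (b), the total is at most $z/2+F(z+1)\le F(y)$.
- *Redraw.* Let $z'=\max\{y,N\}$. The total is at most $N(2N-z')\le F(z')\le F(y)$.

This completes the induction. Letting $t\to\infty$ and dividing by $2N$, a redraw followed by any policy earns at most $13/32$.

**Step 4: The loss.** Until the first redraw, the two models have the same dynamics and the same belief updates. For any policy in the theorem, the time $\sigma$ of the first redraw therefore has the same law in both models. Put $b=\mathbb E\beta^\sigma$, with $\beta^\infty=0$. Before $\sigma$ the state is at most $N$, so each reward is at most $1/2$.

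Let $v^1\ge0.54$ be the initial value in model 1. The policy earns at most $(1-b)/2+bv^1$ there, so it loses at least $(1-b)/25$.

In model 2, using operate$(N)$ forever earns $1/2$. The policy earns at most $(1-b)/2+13b/32$, so it loses at least $3b/32$.

If both losses were below $1/36$, we would have $1=(1-b)+b<\frac{25}{36}+\frac8{27}<1$, a contradiction. ∎

### A.5. Proof of Proposition 2

Fix a model and a belief $\pi$. The smoothing in Step 1 of Section A.2 preserves identical rows, so we may assume positive kernels.

After action 1, the expected continuation value is a constant $c\in[0,1]$. By Lemma 1 and monotonicity of the value function, the expected continuation value after action 2 is $\preceq$-nondecreasing in the belief. Since $g^2-g^1$ is nondecreasing, so is the advantage of action 2 over action 1.

Consider the optimal policy from $\pi$ that takes action 2 exactly when this advantage is positive. Run the state and observation process $(S_t,O_t)$ under action 2 forever. By Lemma 1, the policy's first renewal time $\sigma$ is nondecreasing in the observation sequence. Its payoff from initial state $i$ is
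$$\psi(i)=(1-\beta)\,\mathbb E_i\Big[\sum_{t<\sigma}\beta^tg^2(S_t)+\sum_{t\le\sigma}\beta^tg^1(S_t)-\sum_{t<\sigma}\beta^tg^1(S_t)\Big]+c\,\mathbb E_i\beta^{\sigma+1}.$$

The rows of the kernels are stochastically increasing. The paths from $i$ and $i+1$ can therefore be coupled so that states and observations stay ordered. Each of the four terms is thus monotone in $i$, with range of length at most one. Hence $\operatorname{var}(\psi)\le4$. As the payoff vector of a policy optimal at $\pi$, the vector $\psi$ is a minorant with $\pi\psi=v^m(\pi)$.

Apply Proposition 1 with $K=\lceil\delta^{-1/2}\rceil$. Then $\omega=1/K+8K\delta\le17\sqrt\delta$, and both losses are at most $51H^2\sqrt\delta$. ∎

## References

Aldous, D., 1993. The continuum random tree III. Ann. Probab. 21, 248–289.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pac. J. Math. 6, 1–8.

Demirci, Y.E., Kara, A.D., Yüksel, S., 2025. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.

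Dvoretzky, A., Kiefer, J., Wolfowitz, J., 1956. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Ann. Math. Stat. 27, 642–669.

Itoh, H., Nakamura, K., 2007. Partially observable Markov decision processes with imprecise parameters. Artif. Intell. 171, 453–490.

Kara, A.D., Yüksel, S., 2019. Robustness to incorrect priors in partially observed stochastic control. SIAM J. Control Optim. 57, 1929–1964.

Karlin, S., Rinott, Y., 1980. Classes of orderings of measures and related correlation inequalities: I. Multivariate totally positive distributions. J. Multivar. Anal. 10, 467–498.

Kearns, M., Singh, S., 2002. Near-optimal reinforcement learning in polynomial time. Mach. Learn. 49, 209–232.

Krishnamurthy, V., 2015. Structural results for partially observed Markov decision processes. arXiv:1512.03873.

Lehmann, E.L., 1988. Comparing location experiments. Ann. Stat. 16, 521–533.

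Lobel, S., Parr, R., 2024. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

Lovejoy, W.S., 1987. Some monotonicity results for partially observed Markov decision processes. Oper. Res. 35, 736–743.

Müller, A., 1997. How does the value function of a Markov decision process depend on the transition probabilities? Math. Oper. Res. 22, 872–885.

Osogami, T., 2015. Robust partially observable Markov decision process. In: Proceedings of the 32nd International Conference on Machine Learning.

Rieder, U., 1991. Structural results for partially observed control models. Methods Models Oper. Res. 35, 473–490.

Saghafian, S., 2018. Ambiguous partially observable Markov decision processes: Structural results and applications. J. Econ. Theory 178, 1–35.

Smallwood, R., Sondik, E., 1973. The optimal control of partially observable Markov processes over a finite horizon. Oper. Res. 21, 1071–1088.

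Yüksel, S., Linder, T., 2012. Optimization and convergence of observation channels in stochastic control. SIAM J. Control Optim. 50, 864–887.
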